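# Incompleteness in Disguise: Limits to Improving Conservative Inference with Weakly Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the conservative inference rule be sharpened if we know the distribution of the complete data, and the incomplete attributes look exactly as if each value had been deleted independently with a small probability ε? This paper gives lower bounds for categorical attributes that are independent, or form a weakly dependent Markov network, with conditional probabilities bounded away from zero. Consider a binary class that is determined by the attributes, but that no small decision tree predicts appreciably better than a coin. A selective process with exactly the appearance above can then approximately reverse the accuracy of every classifier. Moreover, every classifier that is reliable under all such processes must almost always suspend judgement, as the conservative rule does. For an arbitrary binary class, no classifier can be guaranteed to beat by more than δ a decision tree that inspects δ^{−O(1/ε)} attributes on average, however many attributes there are. These results follow from a theorem by which selective deletion makes one distribution imitate another exactly. For independent attributes and small ε and δ, the exponents are optimal up to absolute constant factors.

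**Keywords.** Incomplete data, missing data, conservative inference rule, credal classification, empirical evaluation, decision trees, sharp thresholds.

## 1 Introduction

Suppose that you have tested a classifier on data in which a small fraction of the values was lost completely at random, and that it did well. You put it to work. The true classes are no longer available, so you monitor the incoming attributes. Their joint distribution, including the pattern of missing values, is exactly what it was during the test. You also know that the population has not changed, and that every reported value is correct. Can you trust the test?

Zaffalon [20, Sec. 6] showed that tests can mislead when the *incompleteness process* (IP) changes. In his example the class is the exclusive disjunction of two attributes, and the accuracy on one incomplete pattern falls from 100% to 0%. This is one of his arguments for the *conservative inference rule* (CIR), which takes all the completions of an observation into account (see also [4, 21]). He presents the example as an extreme one, and allows that there may be considerable room for stronger conclusions than CIR's.

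Our scenario seems to offer such room. CIR minimizes separately for each observation, whereas a single IP has to produce all the observations with the right frequencies. Call an IP *disguised* if it gives the incomplete attributes the same distribution as independent deletion at rate ε. With one attribute, a disguised IP must actually be non-selective. With few attributes and small ε, most units are complete and little can go wrong.

This paper shows that the picture changes with many weakly dependent attributes. Section 2 derives an *imitation theorem*. It concerns two bounded reweightings of the attribute distribution that small decision trees cannot tell apart. Selective deletion from the first can reproduce exactly the effect of random deletion from the second.

Section 3 applies this to deterministic binary classes that small trees cannot predict. The fall from 100% to 0% then occurs, up to a small error, on the whole population, and no amount of unlabelled data reveals it. CIR's indeterminacy is consequently unavoidable. Section 4 treats arbitrary binary classes, for which the guaranteed accuracy is at most about that of a tree whose cost does not grow with the number of attributes. Section 5 proves matching bounds for independent attributes and shows that weak dependence cannot be dropped. The general constants are large, so Section 6 works out an example of moderate size.

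Several earlier results are related. Incomplete categorical data can always be explained by some model with coarsening at random [10], but there the complete-data distribution is free to change; here it is prescribed. Non-ignorable shifts of missingness are known to affect prediction [16], and a recent preprint [18] builds masks under which two distant Gaussians look close. The closest statistical work is that of Koyuncu et al. [13], who imitate a target distribution by rejection sampling. Their method hides all the affected attributes at once, with probability one minus the reciprocal of the largest likelihood ratio. In our setting every attribute may be affected, and the missing rate can vanish while that ratio stays fixed.

The closest mathematical work concerns the 'it ain't over till it's over' theorem [14, 7]. In our terms, it says that CIR is usually vacuous for a low-influence function of fair bits. The proof of Eldan, Wigderson and Wu [7] contains an approximate imitation: a player controlling a random fraction of the bits nearly simulates the uniform distribution on one class. An approximate disguise, however, can be exposed by a large sample. The imitation below is exact and has the optimal order of missing rate. It also allows dependent attributes, and the result of Section 4 places no restriction on the class probabilities.

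## 2 Imitation in a General Setting

Sections 2.1 and 2.2 give the definitions and assumptions, Section 2.3 discusses them, and Section 2.4 derives the imitation theorem.

### 2.1 Attributes, Observations and Trees

Let $X=(X_1,\dots,X_m)$ be a vector of attributes, each with at least two values. It has a positive mass function $\mu$ on a finite product set $\mathcal X$. Expectations refer to $\mu$ unless stated otherwise, and logarithms are natural.

An *observation* $o$ shows some attributes and hides the others. We identify it with the set of its completions. An IP is a conditional mass function $p(o|x)$ that vanishes unless $x\in o$. *Random deletion* at rate $\varepsilon$ is the IP that hides each attribute independently with probability $\varepsilon$. An IP is *disguised* at rate $\varepsilon$ if, when $X\sim\mu$, it gives $O$ the same distribution as random deletion does.

When there is a class $C\in\{0,1\}$, write $\eta(x):=p(C=1|x)$. Unless stated otherwise, the IP does not see the class: $O$ and $C$ are independent given $X$. This is Assumption (7) of [20]. When the model is known, CIR assigns to $C=1$ the interval
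$$\Big[\min_{x\in o}\eta(x),\ \max_{x\in o}\eta(x)\Big].$$

A *tree* $\mathcal T$ inspects distinct attributes one at a time. Its next choice, and its decision to stop, depend on the values seen so far. Its *cost* $c(\mathcal T)$ is the expected number of inspections, and $E(g|\mathcal T)$ denotes expectation given its leaf. For $g:\mathcal X\to\mathbb R$, define
$$\|g\|_*:=\max_{\mathcal T}\frac{E\,|E(g|\mathcal T)|}{c(\mathcal T)},$$
where the maximum is over trees that make at least one inspection. This norm measures how much can be learned about $g$ per inspection. Note that $|Eg|\le\|g\|_*\le\max|g|$.

### 2.2 Assumptions

First, $\mu$ is a Markov network on a graph of maximum degree $\Delta$, and for some $\alpha\in(0,1/2]$,
$$\mu(x_i\mid x_j,\ j\ne i)\ge\alpha\quad\text{for all } i \text{ and } x. \tag{1}$$

Second, the dependence is weak. Write $\operatorname{Ent}(g):=E(g\log g)-Eg\log Eg$. We assume that there are a constant $K\ge1$ and a partition of the attributes into blocks $V_1,\dots,V_{\Delta+1}$, none containing an edge, such that
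$$\operatorname{Ent}(g)\le K\sum_{k}E\operatorname{Ent}(g\mid X_j,\ j\notin V_k)\quad\text{for all } g\ge0. \tag{2}$$
Blocks may be empty. We require (2) for $\mu$ and for every distribution obtained from $\mu$ by conditioning on the values of some attributes.

These assumptions stand throughout, except in the counterexample that closes Section 5. Put
$$\kappa_0:=K(\Delta+2)\big[1+(2+\log\tfrac1\alpha)(\Delta+1)\alpha^{-2\Delta}\big],\qquad \kappa:=K(\kappa_0+8),\qquad \lambda:=32\kappa.$$
None of these constants involves $m$.

### 2.3 Scope of the Assumptions

Independent attributes satisfy (2) with $\Delta=0$ and $K=1$, so that $\lambda=448+64\log(1/\alpha)$. In general, (2) is known as block factorization of entropy. It holds with $K$ independent of $m$, for instance, for pairwise networks of bounded degree that satisfy (1) and Dobrushin's uniqueness condition [3].

Our results will require certain functions to have small norm. If $F$ is the exclusive disjunction of $m$ independent fair bits, a tree learns nothing unless it inspects them all, so $\|F-\frac12\|_*\le1/(2m)$.

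Small influences also suffice. For independent attributes, let $\operatorname{Inf}_i(g)$ be the expected absolute change in $g$ when $X_i$ is resampled. The two-function inequality of O'Donnell, Saks, Schramm and Servedio [15] states that
$$|\operatorname{Cov}(s,g)|\le\sum_iP(\mathcal T\text{ inspects }i)\operatorname{Inf}_i(g)$$
for every function $s$ of the leaf of $\mathcal T$ with $|s|\le1$. Hence
$$\|g-Eg\|_*\le\max_i\operatorname{Inf}_i(g). \tag{3}$$

### 2.4 Derivation

We use three standard facts.

**(F1)** Given distributions $P$ on $\mathcal X$ and $\nu$ on observations, some IP turns $P$ into $\nu$ if and only if $\nu(O\subseteq U)\le P(U)$ for all $U\subseteq\mathcal X$ [1].

**(F2)** On a finite probability space whose atoms have mass at least $a$, we have $\operatorname{Ent}(\psi^2)\le(2+\log\frac1a)\operatorname{Var}(\psi)$. This follows from [5, Thm. A.1].

**(F3)** Under a product distribution, $\operatorname{Ent}(g)$ is at most the sum of the expected entropies in the individual factors.

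The first lemma is an inequality of Kahn–Kalai–Linial type [11]. Such inequalities for Markov networks are due to Koehler et al. [12]. We need a version that is uniform in the deletion rate, and prove it by the martingale method of [8, 17].

**Lemma 1.** *Condition $\mu$ on the values of some attributes, and let $i$ range over the others. Let the $R_i$ be Bernoulli$(t)$ variables, $0<t<1$, independent of each other and of $X$. Let $\varphi(x,r)\in\{0,1\}$ be non-increasing in $r$, and not depend on $x_i$ when $r_i=1$. Put*
$$\nabla_i\varphi:=\varphi|_{r_i=0}-\varphi|_{r_i=1},\qquad I_i:=E\nabla_i\varphi,\qquad I:=\sum_iI_i,\qquad I_{\max}:=\max_iI_i.$$
*If $v:=E\varphi\in(0,1)$, then $\kappa I\ge v(1-v)\log(4/I_{\max})$.*

*Proof.* If $x$ and $x'$ differ only in attribute $i$, then $\varphi$ takes the same value at both once $r_i$ is set to 1. Therefore
$$|\varphi(x,r)-\varphi(x',r)|\le\nabla_i\varphi(x,r)+\nabla_i\varphi(x',r). \tag{4}$$

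Call the variables $X_i$ and $R_i$ *sites*. The $R_i$ have no neighbours and form one more block. By (F3), inequality (2) holds for $(X,R)$ with these $\Delta+2$ blocks.

The sites of a block are independent given all the sites outside it. Start from those outside sites, and reveal the sites $s$ of the block in a fixed order. Let $d_s\psi$ be the resulting martingale differences of a function $\psi$. Then
$$\sum_{s\in\text{block}}\|d_s\psi\|_2^2=E\operatorname{Var}(\psi\mid\text{sites outside the block})\le\|\psi\|_2^2. \tag{5}$$
Let $W:=\sum_s\|d_s\varphi\|_2^2$, summing over all the blocks. Applying (2) to $1+\zeta\varphi$ and letting $\zeta\to0$ gives
$$v(1-v)\le KW. \tag{6}$$
By independence within a block, $d_s\varphi$ is a conditional expectation of $\varphi-E(\varphi\mid\text{all sites but }s)$. Thus $\|d_s\varphi\|_1$ is at most $I_i$ for $s=R_i$. By (4), it is at most $2I_i$ for $s=X_i$. It follows that
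$$\sum_s\|d_s\varphi\|_1^2\le5I_{\max}I. \tag{7}$$

Next we bound the entropies of the squared differences. For a site $q$, let $D_q(\psi)$ be the squared $L^2$ distance of $\psi$ from the functions that do not depend on $q$. By (2), (F3) and (F2),
$$\operatorname{Ent}(\psi^2)\le K\sum_q\ell_qD_q(\psi).$$
Here $\ell_q=2+\log(1/\alpha)$ for $q=X_i$, and $\ell_q=2+\log(1/\min\{t,1-t\})$ for $q=R_i$.

Let $\varphi_q$ be the expectation of $\varphi$ given all the sites except $q$ and its neighbours. Then $d_s\varphi_q$ does not depend on $q$. Indeed, it is formed by integrating out conditionally independent sites, and the only such sites whose distributions involve $q$ are neighbours of $q$, on which $\varphi_q$ does not depend. By (5), for each block,
$$\sum_{s\in\text{block}}D_q(d_s\varphi)\le\sum_{s\in\text{block}}\|d_s(\varphi-\varphi_q)\|_2^2\le\|\varphi-\varphi_q\|_2^2.$$

For $q=R_i$, the right side is $t(1-t)I_i$, and $\ell_q\,t(1-t)\le\frac12+\frac1e<1$.

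For $q=X_i$, the right side is $\frac12E|\varphi(X,R)-\varphi(X',R)|$, where $X'$ is obtained by conditionally resampling the set $N_i$ made of $i$ and its unfixed neighbours. Pass from $X$ to $X'$ one attribute at a time. Each intermediate vector is independent of $R$ and agrees with $X$ outside $N_i$. By (1), its distribution is at most $\alpha^{-\Delta-1}$ times that of $X$. When $\Delta=0$ there are no intermediate vectors, so the factor $\alpha^{-2\Delta}$ serves in every case. By (4),
$$\|\varphi-\varphi_q\|_2^2\le\alpha^{-2\Delta}\sum_{j\in N_i}I_j.$$

Summing over sites and blocks gives $\sum_s\operatorname{Ent}((d_s\varphi)^2)\le\kappa_0I$. On the other hand, Jensen's inequality gives $\operatorname{Ent}(\psi^2)\ge\|\psi\|_2^2\log(\|\psi\|_2^2/\|\psi\|_1^2)$. By the log-sum inequality and (7),
$$\kappa_0I\ge W\log\frac{W}{5I_{\max}I}.$$
With $y:=I/W$, this yields $\log(4/I_{\max})\le\kappa_0y+\log(20y)\le(\kappa_0+8)y$. Now use (6). ∎

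To verify (F1), we delete attributes gradually. Let $T_1,\dots,T_m$ be uniform on $(0,1]$, independent of each other and of $X$. Let $O_t$ hide the attributes with $T_i\le t$. Fix $U\subseteq\mathcal X$, and define
$$G_t:=\{O_t\subseteq U\},\qquad \sigma:=P(G_0)-P(G_\varepsilon).$$
The events $G_t$ decrease with $t$, and $G_0=\{X\in U\}$.

The next lemma says that, after a short search, either $G_0$ is nearly certain or $G_\varepsilon$ is nearly impossible. It combines a sharp-threshold argument, as in [9], with an approximation in the spirit of [6]. Both its bounds are proportional to $\sigma$, and this is what will make the imitation exact.

**Lemma 2.** *Let $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. There is an adaptive procedure that reveals a random number $L$ of pairs $(X_i,T_i)$, with transcript $\mathcal F$, such that*
$$EL\le\frac{\sigma}{\varepsilon\rho^2},\qquad E\min\{P(G_0^c|\mathcal F),\,P(G_\varepsilon|\mathcal F)\}\le\frac{\sigma}{\rho^{-\varepsilon/(4\kappa)}-1}.$$

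*Proof.* On $G_0\setminus G_\varepsilon$, let $J$ be the attribute whose deletion first makes $G_t$ fail. Elsewhere put $J:=0$. As long as some unrevealed $i$ has conditional probability greater than $\varepsilon\rho^2$ of being $J$, reveal the pair with the least such index. Each step finds $J$ with conditional probability greater than $\varepsilon\rho^2$, and $J$ is found at most once. Hence $\varepsilon\rho^2EL\le P(J\neq0)=\sigma$.

Fix a final transcript. Given it, $X$ follows $\mu$ conditioned on the revealed values, and the unrevealed times remain independent and uniform. Let $v(t):=P(G_t|\mathcal F)$. Put
$$b_0:=1-v(0),\qquad b_1:=v(\varepsilon),\qquad \sigma':=v(0)-v(\varepsilon).$$
Since $E\sigma'=\sigma$, it suffices to prove
$$\min\{b_0,b_1\}\le\frac{\sigma'}{\rho^{-\varepsilon/(4\kappa)}-1}. \tag{8}$$
We may assume $b_0,b_1>0$, so that $0<v<1$ on $[0,\varepsilon]$.

For unrevealed $i$, let $v_i^0(t)$ and $v_i^1(t)$ be the conditional probabilities of $G_t$ when attribute $i$ is forced to be shown and hidden, respectively. Both are non-increasing. Put $I_i(t):=v_i^0(t)-v_i^1(t)\ge0$. Conditioning on $T_i$ and using the stopping rule,
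$$\int_0^\varepsilon I_i(t)\,dt=P(J=i|\mathcal F)\le\varepsilon\rho^2. \tag{9}$$

We turn this into a bound on $I_{\max}(t):=\max_iI_i(t)$. For $t\le1/2$ and $t'\ge t$,
$$v(t')=(1-t')v_i^0(t')+t'v_i^1(t')\le(1-t)v_i^0(t')+t\,v_i^1(t).$$
Therefore
$$I_i(t)-I_i(t')\le v_i^0(t)-v_i^0(t')\le2\,[v(t)-v(t')].$$
Let $h:=\varepsilon\rho/2$ and $t\le\varepsilon/2$. Averaging over $t'\in[t,t+h]$ and using (9) gives
$$I_{\max}(t)\le2\rho+2\,[v(t)-v(t+h)].$$
The bracket has integral at most $h$ over $[0,\varepsilon/2]$. So the average of $I_{\max}$ on that interval is at most $4\rho$.

The function $v$ is piecewise polynomial, with downward jumps only at revealed times. Elsewhere, differentiation gives $-v'(t)=\sum_iI_i(t)$. Apply Lemma 1 to the indicator of $G_t$, with $R_i:=\mathbb 1\{T_i\le t\}$, and then Jensen's inequality:
$$\log\frac{v(0)}{1-v(0)}-\log\frac{v(\varepsilon)}{1-v(\varepsilon)}\ge\frac1\kappa\int_0^{\varepsilon/2}\log\frac4{I_{\max}(t)}\,dt\ge\frac{\varepsilon}{2\kappa}\log\frac1\rho.$$
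The left side equals $\log[(1+\sigma'/b_0)(1+\sigma'/b_1)]$, which is at most $2\log(1+\sigma'/\min\{b_0,b_1\})$. This proves (8). ∎

**Theorem 3 (Imitation theorem).** *Assume (1) and (2). Let $\varepsilon\in(0,1]$ and $\gamma>0$. Let $f,f':\mathcal X\to[0,1]$ satisfy $Ef=Ef'$ and*
$$\|f-f'\|_*\le(1+1/\gamma)^{-\lambda/\varepsilon}. \tag{10}$$
*Consider the distributions proportional to $(\gamma+f)\mu$ and to $(\gamma+f')\mu$. There is an IP that produces from the first exactly the distribution of observations that random deletion at rate $\varepsilon$ produces from the second.*

*Proof.* The two normalizing constants agree. By (F1), it suffices to show that for every $U$,
$$E\big[f'(X)\mathbb 1_{G_\varepsilon}-f(X)\mathbb 1_{G_0}\big]\le\gamma\sigma. \tag{11}$$
Let $\tau$ be the right side of (10), and use Lemma 2 with $\rho:=\tau^{1/4}$. The integrand in (11) is at most $\mathbb 1_{G_\varepsilon}$. It is also at most $f'-f+\mathbb 1_{G_0^c}$. Conditioning on $\mathcal F$, we can bound the left side of (11) by
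$$E\min\{P(G_0^c|\mathcal F),P(G_\varepsilon|\mathcal F)\}+E\,|E(f'-f|\mathcal F)|.$$

Since $\rho^{-\varepsilon/(4\kappa)}=(1+1/\gamma)^2\ge1+2/\gamma$, the first term is at most $\gamma\sigma/2$.

For fixed times $T_1,\dots,T_m$, the procedure is a tree. If it inspects nothing it contributes zero, because $Ef=Ef'$. By Jensen's inequality and the definition of the norm, the second term is therefore at most $\tau\,EL\le\sigma\sqrt\tau/\varepsilon$. Bernoulli's inequality gives $\tau^{-1/2}\ge\lambda/(2\varepsilon\gamma)\ge2/(\varepsilon\gamma)$. So this term, too, is at most $\gamma\sigma/2$. ∎

Thus, if $\|f-f'\|_*\le\tau<1$, a missing rate of $\lambda\log(1+1/\gamma)/\log(1/\tau)$ suffices, provided this is at most one. For classification we need a labelled version.

**Corollary 4.** *Let $(f_z(x))_z$ and $(f'_z(x))_z$ be mass functions on $k$ labels, for each $x$. Suppose that each pair $f_z,f'_z$ satisfies the hypotheses of Theorem 3. Then there is a joint distribution of $(X,Z,O)$ such that $X\sim\mu$, the IP $p(o|x)$ is disguised at rate $\varepsilon$, and*
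$$p(z|x)=\frac{\gamma+f_z(x)}{1+k\gamma},\qquad p(z|o)=\frac{\gamma+E(f'_z\mid X\in o)}{1+k\gamma}.$$

*Proof.* Draw $X\sim\mu$, and draw $Z$ by the first formula. Given $Z=z$, apply the IP of Theorem 3 for $f_z,f'_z$. Then $(O,Z)$ is distributed as if $Z$ had been drawn using $f'$ and $O$ had been produced by random deletion. This gives the remaining claims. ∎

In the learning set of [20], the IP is allowed to depend on the class. There we may take $Z$ to be the class itself. The corollary then says that learning sets of every size can have exactly the same distribution under the two class models. From now on, $Z$ is only private randomness of the IP, which does not see the class.

## 3 On Reversing Empirical Evaluations

Let $\pi(o)\in\{0,1\}$ be the parity of the number of values hidden in $o$.

**Theorem 5 (Reversal theorem).** *Assume (1) and (2). Let $\varepsilon,\delta\in(0,1/2]$, and let $C=F(X)\in\{0,1\}$ with $\|F-\frac12\|_*\le\delta^{9\lambda/\varepsilon}$.*

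*(a) There is an IP, disguised at rate $\varepsilon$, under which $(O,C)$ is within total variation $\delta$ of the distribution that $(O,1-C)$ has under random deletion. Hence every classifier with accuracy $a$ under random deletion has accuracy within $\delta$ of $1-a$ under this one IP.*

*(b) There are two IPs, disguised at rate $\varepsilon$, such that $P(C=\pi(O))\ge1-\delta$ under the first and $P(C=\pi(O))\le\delta$ under the second.*

*Proof.* Put $\tau:=\delta^{9\lambda/\varepsilon}$, $\gamma:=\delta/4$ and $\bar p:=EF$. Then $|\bar p-\frac12|\le\tau$. Since $1+1/\gamma\le\delta^{-4}$, the right side of (10) is at least $6\tau$ at rate $\varepsilon$, and at least $2\tau$ at rate $\varepsilon/2$. Also, $\tau\le\delta^8\,2^{-1/\varepsilon}\le\delta^8\varepsilon$. In both parts we use Corollary 4 with $f_1=F$ and $f_0=1-F$, so that $P(Z\ne C)\le\gamma$.

(a) Let $\omega:=|2\bar p-1|/\max\{\bar p,1-\bar p\}\le4\tau$. Take
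$$f'_1:=(1-\omega)(1-F)+\omega\,\mathbb 1\{\bar p\ge\tfrac12\},\qquad f'_0:=1-f'_1.$$
Then $Ef'_1=\bar p$ and $\|F-f'_1\|_*\le2\tau+\omega\le6\tau$. Under the resulting IP, $p(Z=1|o)$ is within $\gamma+\omega$ of $1-E(F|X\in o)$. The total variation distance in question is thus at most $2\gamma+4\tau\le\delta$.

(b) Take the constants $f'_1:=\bar p$ and $f'_0:=1-\bar p$, at rate $\varepsilon/2$. This is allowed because $\|F-\bar p\|_*\le2\tau$. We obtain an observation $O'$ that is independent of $Z$, with $|P(Z=1)-\frac12|\le\tau$.

Consider hiding each value still shown in $O'$ independently with probability $\varepsilon':=\varepsilon/(2-\varepsilon)\le1/3$. The result $O$ is distributed as under random deletion at rate $\varepsilon$. If $O'$ shows $n$ values, then $P(\pi(O)=1|O')$ differs from $\frac12$ by $\frac12(1-2\varepsilon')^n$. The mean of this quantity is $\frac12(1-\varepsilon)^m$.

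Given $O'$, couple $O$ with $Z$ so that both keep their conditional distributions and $\pi(O)=Z$ is as probable as possible. Draw $O$ from this coupling, independently of $X$ given $(O',Z)$. As $X\in O'\subseteq O$, this defines a disguised IP, and
$$P(\pi(O)\ne C)\le\gamma+\tau+\tfrac12(1-\varepsilon)^m.$$
The tree that inspects every attribute shows that $m\ge1/(2\tau)$. Hence $\frac12(1-\varepsilon)^m\le1/(2\varepsilon m)\le\tau/\varepsilon$, and the bound is at most $\delta/4+2\delta^8\le\delta$. For the second IP, couple $\pi(O)$ with $1-Z$ instead. ∎

Part (a) answers the opening question: the test may take place under true random deletion and still be reversed afterwards. Part (b) extends Zaffalon's example from one pattern to the entire population. For a sequence of problems with $\lambda$ fixed and $\|F-\frac12\|_*\to0$, both $\varepsilon$ and $\delta$ can tend to zero.

The theorem also limits every competitor of CIR. A *credal classifier* returns either one class, in which case it is *determinate*, or both. It *errs* if it excludes the true class.

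**Corollary 6.** *Under the hypotheses of Theorem 5, consider a credal classifier that is determinate with probability $d$ under random deletion. It errs with probability at least $d/2-\delta$ under one of the two IPs in part (b).*

*Proof.* The distribution of $O$ is the same in all three cases. A determinate answer different from $\pi(O)$ is wrong under the first IP, outside an event of probability at most $\delta$. A determinate answer equal to $\pi(O)$ is likewise wrong under the second. The two error probabilities therefore add up to at least $d-2\delta$. ∎

The classifier may know $\mu$, $F$ and the distribution of $O$. Even so, in the worst case its determinate answers are, up to $\delta$, no better than coin tosses. CIR never errs here, and tolerating an error probability $\beta$ allows a determinacy of at most $2\beta+2\delta$.

## 4 Prediction with an Arbitrary Class

We now allow any $\eta:\mathcal X\to[0,1]$. For a tree $\mathcal T$, put $\eta_{\mathcal T}:=E(\eta|\mathcal T)$. Its accuracy on complete data, with the best label at each leaf, is
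$$\operatorname{acc}(\mathcal T):=E\max\{\eta_{\mathcal T},1-\eta_{\mathcal T}\}.$$
The tree in the next theorem is chosen by an energy argument familiar from weak regularity lemmas (see, e.g., [19]).

**Theorem 7 (Tree theorem).** *Assume (1) and (2). For every $\eta$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there are a tree $\mathcal T$ with*
$$c(\mathcal T)\le\delta^{-12\lambda/\varepsilon}$$
*and an IP, disguised at rate $\varepsilon$, with the following property. The distribution of $(O,C)$ is within total variation $\delta$ of the one produced by random deletion when $\eta$ is replaced by $\eta_{\mathcal T}$. In particular, under this IP every classifier has accuracy at most $\operatorname{acc}(\mathcal T)+\delta$.*

*Proof.* Divide $[0,1]$ into $k:=\lceil2/\delta\rceil$ equal intervals with midpoints $y_z$. Let $f_z(x)$ indicate that $\eta(x)$ lies in the $z$-th interval. Then $|\eta-\sum_zy_zf_z|\le\delta/4$. Put $\gamma:=\delta/(4k)$ and $\tau:=\delta^{6\lambda/\varepsilon}$. Since $1+1/\gamma\le1+10/\delta^2\le\delta^{-6}$, a norm of at most $\tau$ is enough for (10).

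Define $\Phi(\mathcal T):=\sum_z\|E(f_z|\mathcal T)\|_2^2\in[0,1]$, and choose $\mathcal T$ to maximize $\Phi(\mathcal T)-\tau^2c(\mathcal T)$. Comparison with the empty tree gives $c(\mathcal T)\le\tau^{-2}$. Put $f'_z:=E(f_z|\mathcal T)$.

Let $\mathcal S$ be a non-empty tree, and let $\mathcal T'$ run $\mathcal T$ and then $\mathcal S$, without repeating inspections. It refines both trees and costs at most $c(\mathcal T)+c(\mathcal S)$. By orthogonality and the choice of $\mathcal T$,
$$\sum_z\|E(f_z-f'_z|\mathcal T')\|_2^2=\Phi(\mathcal T')-\Phi(\mathcal T)\le\tau^2c(\mathcal S).$$
Thus $E|E(f_z-f'_z|\mathcal S)|\le\tau\sqrt{c(\mathcal S)}\le\tau c(\mathcal S)$. So $\|f_z-f'_z\|_*\le\tau$, and Corollary 4 applies.

Let $C^*$ be Bernoulli with parameter $y_Z$, given $(X,Z,O)$. The distributions of $(O,C)$ and $(O,C^*)$ differ by at most
$$E|\eta(X)-y_Z|\le\delta/4+k\gamma=\delta/2.$$
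Moreover, $p(C^*=1|o)$ is within $k\gamma$ of $E(\sum_zy_zf'_z\mid X\in o)$, which is within $\delta/4$ of $E(\eta_{\mathcal T}|X\in o)$. This proves the first claim.

When the class probability is $\eta_{\mathcal T}$, even complete data allow an accuracy of at most $\operatorname{acc}(\mathcal T)$. The second claim follows. ∎

## 5 Can the Bounds Be Improved?

For independent attributes, all the exponents above have order $\log(1/\alpha)/\varepsilon$. This order is necessary. The example is the tribes function of Ben-Or and Linial [2], which plays a similar role in [7]. In medical terms, the disease is present exactly when all the symptoms in at least one of several groups are present.

**Theorem 8 (Optimality theorem).** *Let $0<\tau\le\alpha\le1/2$ and $\varepsilon\in(0,1/2]$, and put $d:=\tau^{8\varepsilon/\log(1/\alpha)}$. There are independent Bernoulli$(\alpha)$ attributes and a class $C=F(X)$ with $\|F-\frac12\|_*\le\tau$ such that the following hold.*

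*(a) There are $f,f':\mathcal X\to[0,1]$, with equal means and $\|f-f'\|_*\le\tau$, for which the conclusion of Theorem 3 fails whenever $\tau>(1+1/\gamma)^{-\log(1/\alpha)/(8\varepsilon)}$.*

*(b) Under every IP disguised at rate $\varepsilon$, CIR is determinate with probability at least $d/4$, and one fixed classifier has accuracy at least $\frac12+d/4$. Hence both conclusions of Theorem 5 fail if $\delta<d/8$.*

*(c) If $\varepsilon\le1/50$, $\delta\le1/64$ and $\tau=\delta^{\log(1/\alpha)/(16\varepsilon)}$, then every tree with the property stated in Theorem 7 has cost at least $\delta^{-\log(1/\alpha)/(32\varepsilon)}$.*

*Proof.* Let $w$ be the least integer with $4\alpha^w\le\tau$. Then $w\le4\log(1/\tau)/\log(1/\alpha)$, so
$$(1-\varepsilon)^w\ge e^{-2\varepsilon w}\ge d.$$
Take disjoint groups of $w$ attributes. Let $U$ be the event that some group consists entirely of ones, and let $F:=\mathbb 1_U$. Use the largest number of groups for which $\bar p:=\mu(U)\le\frac12$. Then $\bar p\ge\frac12-\alpha^w\ge\frac14$.

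Every influence of $F$ is at most $2\alpha^w$. By (3), $\|F-\bar p\|_*\le2\alpha^w$, and so $\|F-\frac12\|_*\le\tau$. For each $x\in U$, random deletion leaves a group of ones entirely shown with probability at least $d$. In that case $O\subseteq U$.

(a) Take $f':=F$ and $f:=\bar p(1-F)/(1-\bar p)$. Their difference is $(F-\bar p)/(1-\bar p)$, which has mean zero and norm at most $\tau$. Condition (F1) for $U$ requires $(\gamma+1)\bar p\,d\le\gamma\bar p$. This fails under the stated inequality.

(b) Under every disguised IP we have $P(O\subseteq U)\ge\bar p\,d\ge d/4$, and on this event CIR is determinate. The classifier that predicts 1 exactly on this event has accuracy
$$P(O\subseteq U)+P(X\notin U)\ge\tfrac12+\tfrac d4.$$
This contradicts Theorem 5(a) when $\delta<d/2$. By the proof of Corollary 6, the determinacy of CIR contradicts Theorem 5(b) when $\delta<d/8$.

(c) Here $d=\sqrt\delta\ge8\delta$, so the classifier in (b) has accuracy at least $\frac12+2\delta$. The tree must then satisfy $\operatorname{acc}(\mathcal T)\ge\frac12+\delta$. But
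$$\operatorname{acc}(\mathcal T)-\tfrac12=E\,|E(F-\tfrac12|\mathcal T)|\le\tau\max\{1,c(\mathcal T)\}.$$
As $\log(1/\alpha)\ge32\varepsilon$, we have $\delta\ge\sqrt\tau$. Hence $c(\mathcal T)\ge\delta/\tau\ge\tau^{-1/2}$. ∎

Nor can Assumption (2) be dropped. Take a 4-regular graph on an odd number $n$ of vertices, with edge expansion at least a fixed $h>0$. Give each binary configuration a weight $e^{-\beta j}$, where $j$ is the number of edges whose ends disagree. The probability that the minority has at least $n/4$ members is at most $2^ne^{-\beta hn/4}$. For a large fixed $\beta$, this tends to zero as $n$ grows.

Now take $k$ independent copies of this network, and let $F$ be the exclusive disjunction of their majorities. Assumption (1) holds with fixed $\alpha$ and $\Delta$. By symmetry, a tree learns nothing unless it visits every copy, so $\|F-\frac12\|_*\le1/(2k)$. Yet at rate $\varepsilon=1/10$, with probability tending to one as $n\to\infty$, each copy shows more than $n/2$ equal values. CIR is then determinate and correct, under every disguised IP. As $k$ is arbitrary, Theorems 5 and 7 cannot hold with a constant depending only on $\alpha$ and $\Delta$.

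## 6 A Note on Majority Voting

We have not optimized $\lambda$, and the general theorems are mainly of asymptotic interest. For a specific class, the same criterion can give much better numbers.

**Proposition 9.** *Let $C=F(X)$ be the majority of an odd number $m$ of independent fair bits. For every $\varepsilon\in(0,1]$, the conclusion of Theorem 5(a) holds with $\delta=\exp(-\varepsilon\sqrt{m/(2\pi)})$, where $\pi=3.14\ldots$*

*Proof.* Let $S:=\sum_iX_i$ and $A:=E|2S-m|$. For odd $m$, Wallis's inequality gives $A\ge\sqrt{2m/\pi}$. Put $e_j:=(m-j)P(S=j)$. By induction on $j$,
$$e_j=E(m-2S;\,S\le j)=E(2S-m;\,S>j).$$
It follows that $e_j\ge A\min\{P(S\le j),P(S>j)\}$.

Fix $U$, and let $u_t(x):=P(G_t|X=x)$. Write $\bar u_j:=E(u_t|S=j)$, and let $X^{\oplus i}$ be $X$ with bit $i$ flipped. Then
$$|E[u_t(2F-1)]|\le\frac1A\sum_{j<m}e_j|\bar u_{j+1}-\bar u_j|\le\frac1{2A}\sum_iE|u_t(X)-u_t(X^{\oplus i})|\le-\frac1A\frac{d}{dt}Eu_t. \tag{12}$$
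The first step is summation by parts. The second averages over the edges between consecutive levels of the cube. The third uses (4) and $-\frac d{dt}Eu_t=\sum_iI_i(t)$.

Define $w_t:=1-\frac12e^{-A(\varepsilon/2-t)}$ for $t\le\varepsilon/2$, and $w_t:=\frac12e^{-A(t-\varepsilon/2)}$ afterwards. Then $|w'_t|=A\min\{w_t,1-w_t\}$. Put $g_t:=w_tF+(1-w_t)(1-F)$, which has mean $\frac12$. Since $u_t$ is pointwise non-increasing in $t$, (12) gives
$$\frac d{dt}E(u_tg_t)\le\Big(\min\{w_t,1-w_t\}-\frac{|w'_t|}A\Big)\frac d{dt}Eu_t=0.$$
By (F1), some IP makes $2g_0\mu$ imitate random deletion from $2g_\varepsilon\mu$. By symmetry, the same holds for $1-g_0$ and $1-g_\varepsilon$.

Combine the two IPs as in Corollary 4, with $p(Z=1|x)=g_0(x)$. Both $|g_0-F|$ and $|g_\varepsilon-(1-F)|$ equal $\frac12e^{-A\varepsilon/2}$. The total variation error is therefore at most $e^{-A\varepsilon/2}$. ∎

For example, take 10,001 attributes with 10% of the values missing. One disguised IP takes every classifier that is 89% accurate under random deletion to an accuracy of at most 13%.

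## 7 Conclusions

Knowing the population and monitoring the incomplete attributes might seem enough to justify stronger conclusions than those of CIR. For a binary class and weakly dependent attributes, there is a limit to what this knowledge can give. The accuracy that can be guaranteed is at most about that of a tree whose cost is independent of the number of attributes. If the class is deterministic and small trees cannot predict it, an evaluation can be reversed without any visible change, and reliability requires suspending judgement almost always.

These are worst-case results. The IPs are shown to exist, but we do not construct them efficiently or claim that they are typical. The disguise concerns the attributes only, so fresh labelled data would expose a reversal. In the absence of such data, stronger conclusions in these problems require assumptions about the IP that the incomplete attributes cannot verify.
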